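# Expressivity and Universality of Graph Neural Networks on Attributed Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rauchwerger, Jegelka and Levie showed that attributed graphons form a compact space under the DIDM mover's distance, that message passing neural networks (MPNNs) are Lipschitz and separate points in this distance, and that MPNNs therefore approximate every continuous function. We give a short, self-contained proof. One explicit coupling shows that a single MPNN, which passes soft histograms between nodes, bounds the distance up to any prescribed additive error. Universal approximation then reduces to writing down a readout. Compactness follows from one weak limit and one Radon–Nikodym derivative. The proof needs no algebra of networks, transport duality, cut distance or regularity lemma.

## 1 Introduction

Message passing neural networks accept graphs of every size, so a universal approximation theorem for them needs a distance between graphs of every size. Chen et al. (2022) and Chuang and Jegelka (2022) built such distances from optimal transport between computation trees. For graphs without attributes, Böker et al. (2023) obtained a compact input space by using the iterated degree measures (IDMs) of Grebík and Rocha (2022).

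Rauchwerger, Jegelka and Levie (2024), henceforth RJL, treated attributed graphs. Their main result is that, for their distance, (1) the input space is *compact*, (2) MPNNs are *Lipschitz*, (3) MPNNs *separate points* uniformly, and hence (4) MPNNs are *uniformly dense* in the continuous functions. The inputs may be IDMs, distributions of IDMs (DIDMs), or graphon-signals.

Their proof first identifies the topology of unbalanced optimal transport, using comparisons with the Prokhorov metric that rest on linear programming duality. It then shows that networks form an algebra and applies the Stone–Weierstrass theorem at every layer. Uniform separation is deduced by contradiction. To reach graphon-signals, it imports two theorems of Levie (2023): compactness in the cut distance, which rests on the regularity lemma, and Lipschitz continuity of MPNNs in that distance. Amran et al. (2026) follow the same plan for sparse graphs, with the action metric in place of the cut distance. The general recipe of Yao et al. (2026) also goes through Stone–Weierstrass.

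We replace this chain by two direct constructions, whose ingredients have precedents. Networks that discretize a measure with a partition of unity appear in de Bie et al. (2019). Matching mass cell by cell is a standard way to bound transport costs (see Weed and Bach, 2019). Our readout is the extension formula of McShane (1934), and Hong et al. (2026) give closed-form Lipschitz readouts for Deep Sets. Reconstructing a kernel from a DIDM is due to Grebík and Rocha (2022, Section 6). They deduce from the cut distance that the DIDMs of graphons form a closed set, whereas we use the reconstruction itself to prove it. The limit step parallels the preservation of unimodularity under local weak limits (see Aldous and Lyons, 2007). In other settings, D'Inverno et al. (2021) prove universality of graph networks constructively, and Sverdlov et al. (2024) obtain bi-Lipschitz graph embeddings with a different aggregation.

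**Contributions.** We prove (1)–(4) at every depth and on all three input spaces, with the distances and architecture of RJL.

- We construct a single network $h$ with $\text{distance}(x,y)\le\varepsilon+\|h(x)-h(y)\|$ for all inputs (Theorem 3). This inequality replaces the metrization theorem, the Stone–Weierstrass induction and the argument by contradiction.
- We prove compactness of the space of graphon-signals without using any result of graph limit theory (Theorem 1).
- We obtain universality in a sharper form (Theorem 4). On any set of inputs, such as the finite attributed graphs, the uniform limits of MPNNs are exactly the uniformly continuous functions.

## 2 Background

**Basic Notation.** Norms of vectors are Euclidean, $\lambda$ is Lebesgue measure on $[0,1]$, and $s_+=\max(s,0)$. For a measure $\mu$, we write $|\mu|$ for its mass, $g_*\mu$ for its push-forward under $g$, and $w\mu$ for the measure with density $w$.

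**The Weak\* Topology.** Let $K$ be compact and metrizable. We give the weak\* topology to the space $\mathscr M(K)$ of nonnegative Borel measures of mass at most one, and to its closed subspace $\mathscr P(K)$ of probability measures. Besides the Fubini and Radon–Nikodym theorems, we use the following textbook facts (Kechris, 1995, Section 17; Bogachev, 2007, Chapters 8–9).

- **(F1)** $\mathscr M(K)$ is compact and metrizable, and $C(K)$ is separable. Equalities and inequalities between measures can be tested on nonnegative continuous functions, so they pass to limits.
- **(F2)** If $\mu_n\to\mu$, then $\mu_n\otimes\mu_n\to\mu\otimes\mu$, and $\int c\,d\mu\le\liminf\int c\,d\mu_n$ for every bounded lower semicontinuous $c$.
- **(F3)** Every element of $\mathscr P(K)$ equals $g_*\lambda$ for some Borel map $g:[0,1]\to K$.

**Optimal Transport.** A *coupling* of $\mu,\nu\in\mathscr M(K)$ is a measure $\pi$ on $K^2$ of mass $\min(|\mu|,|\nu|)$ whose marginals are at most $\mu$ and $\nu$, respectively. The lighter of the two measures is thus transported in full. One example is the *product coupling*
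$$\mu\boxtimes\nu:=\frac{\mu\otimes\nu}{\max(|\mu|,|\nu|)},\qquad 0\boxtimes0:=0 .$$
For a bounded Borel cost $c\ge0$, set
$$\mathbf{OT}_c(\mu,\nu):=\inf_\pi\int c\,d\pi+\big||\mu|-|\nu|\big| .$$

**Graph- and Graphon-Signals.** Fix a closed Euclidean ball $\mathbb B\subset\mathbb R^\ell$ of radius $r$ about the origin. A *graphon-signal* $(W,f)$ consists of a symmetric Borel function $W:[0,1]^2\to[0,1]$ and a Borel function $f:[0,1]\to\mathbb B$. These pairs form the space $\mathcal{WL}$. An attributed graph on $n$ nodes is identified with the step graphon-signal that gives each node an interval of length $1/n$.

## 3 Compactness through Iterated Degree Measures

We recall the objects studied by RJL and state their compactness.

**IDMs and Their Distances.** Let $\mathcal H^0=\mathbb B$, with Euclidean distance $d_0$, and define
$$\mathcal H^{t+1}=\mathcal H^t\times\mathscr M(\mathcal H^t),\qquad d_{t+1}\big((\alpha,\mu),(\beta,\nu)\big)=d_t(\alpha,\beta)+\mathbf{OT}_{d_t}(\mu,\nu).$$
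Points of $\mathcal H^t$ are IDMs, and points of $\mathscr P(\mathcal H^t)$ are DIDMs. By (F1) and induction, both spaces are compact and metrizable. The next lemma shows in particular that each $d_t$ is Borel, so the recursion makes sense.

**Lemma 1.** *Each $d_t$ and each $\mathbf{OT}_{d_t}$ is bounded, symmetric and lower semicontinuous, and vanishes exactly on the diagonal.*

RJL call these distances metrics, but the triangle inequality can fail. If $d_t(\alpha,\beta)>2$, the point masses at $\alpha$ and $\beta$ are more than $2$ apart, while each is at distance $1$ from the zero measure. Pele and Werman (2008) avoid this by scaling the mass penalty with the diameter. We keep RJL's distances and never use a triangle inequality for them.

**The DIDM Mover's Distance.** A graphon-signal assigns IDMs to its nodes by
$$\gamma_0=f,\qquad \gamma_{t+1}(x)=\Big(\gamma_t(x),\ (\gamma_t)_*\big(W(x,\cdot)\lambda\big)\Big).$$
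These maps are Borel by Fubini's theorem and the separability of $C(\mathcal H^t)$. Fix any depth $L\ge0$. The DIDM of $(W,f)$ is $\Gamma_{(W,f)}=(\gamma_L)_*\lambda$, and the *DIDM mover's distance* is
$$\delta_L\big((W,f),(W',f')\big)=\mathbf{OT}_{d_L}\big(\Gamma_{(W,f)},\Gamma_{(W',f')}\big).$$

From now on, $(\mathcal X,\rho)$ denotes any one of
$$(\mathcal H^L,d_L),\qquad(\mathscr P(\mathcal H^L),\mathbf{OT}_{d_L}),\qquad(\mathcal{WL},\delta_L).$$
We give $\mathcal{WL}$ the topology pulled back by $(W,f)\mapsto\Gamma_{(W,f)}$. Corollary 1 will show that in all three cases the topology is exactly the one defined by $\rho$.

**Theorem 1 (Compactness).** *The DIDMs of graphon-signals form a closed subset of $\mathscr P(\mathcal H^L)$. Hence each of the three spaces $\mathcal X$ is compact.*

The proof, in Appendix A, records the distribution of the IDMs at the two ends of an edge. After passing to a limit, the density of this edge measure is the required graphon.

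## 4 MPNNs and the Distance They Control

An $L$-layer MPNN consists of Lipschitz maps $\varphi_0:\mathbb R^\ell\to\mathbb R^{k_0}$ and $\varphi_{t+1}:\mathbb R^{2k_t}\to\mathbb R^{k_{t+1}}$ for $t<L$, with a Lipschitz readout $\psi:\mathbb R^{k_L}\to\mathbb R^m$. The widths $k_t$ are arbitrary.

**Definition 1 (Networks).** The features of an MPNN on IDMs and on a graphon-signal are
$$\begin{aligned}
h_0&=\varphi_0,& h_{t+1}(\alpha,\mu)&=\varphi_{t+1}\Big(h_t(\alpha),\int h_t\,d\mu\Big),\\
f_0&=\varphi_0\circ f,& f_{t+1}(x)&=\varphi_{t+1}\Big(f_t(x),\int W(x,y)f_t(y)\,dy\Big).
\end{aligned}$$
A *network* on $\mathcal H^L$, $\mathscr P(\mathcal H^L)$ or $\mathcal{WL}$ is, respectively, a map of the form
$$h_L,\qquad \nu\mapsto\psi\Big(\int h_L\,d\nu\Big),\qquad (W,f)\mapsto\psi\Big(\int f_L\,d\lambda\Big).$$

On finite graphs this is normalized sum aggregation followed by mean pooling. Induction and change of variables give $f_t=h_t\circ\gamma_t$. Thus an MPNN has the same output on $(W,f)$ as on $\Gamma_{(W,f)}$, and estimates for DIDMs apply to graphon-signals.

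Networks are continuous, by induction and the definition of the weak\* topology. A Lipschitz function of a network is again a network, since it can be absorbed into the last update or the readout.

**Theorem 2 (Lipschitz Continuity).** *Suppose that every $\varphi_t$ and $\psi$ is $A$-Lipschitz and has norm at most $A$ at the origin. There is $B=B(A,L,r)$ such that the resulting network $h$ on $\mathcal X$ satisfies*
$$\|h(x)\|\le B,\qquad\|h(x)-h(y)\|\le B\rho(x,y).$$

The constant in the proof of RJL's Theorem 4 also depends on the values at the origin. This is unavoidable, as $\varphi_0\equiv b$ and $\varphi_1(z,w)=w$ show.

The reverse estimate rests on the next lemma. If a feature controls the distance between points, then its soft histogram controls the distance between measures.

**Lemma 2 (Soft Histograms).** *Let $K$ be compact and metrizable, $c:K^2\to[0,D]$ Borel, $h:K\to\mathbb R^k$ continuous, and $\eta>0$. Suppose that $c(x,y)\le\eta+\|h(x)-h(y)\|$ for all $x,y$. Then there is a Lipschitz map $u:\mathbb R^k\to\mathbb R^n$ such that*
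$$\mathbf{OT}_c(\mu,\nu)\le2\eta+\Big\|\int u\circ h\,d\mu-\int u\circ h\,d\nu\Big\|\qquad\text{for all }\mu,\nu\in\mathscr M(K).$$

Applying the lemma once per layer gives the following.

**Theorem 3 (Separation).** *For every $\varepsilon>0$ there is a network $h$ on $\mathcal X$ such that*
$$\rho(x,y)\le\varepsilon+\|h(x)-h(y)\|\qquad\text{for all }x,y\in\mathcal X.$$

This contains RJL's $\varepsilon$–$\delta$ statement (their Theorem 5), for every $L$ and every output dimension $m$. Indeed, take $h:\mathcal X\to\mathbb R^k$ with error $\varepsilon/2$, and pad each of its $k$ coordinates with zeros to get $k$ networks into $\mathbb R^m$. These finitely many networks have a common bound on their constants. If each takes values within $\delta=\varepsilon/(2\sqrt k)$ of each other at $x$ and $y$, then $\rho(x,y)\le\varepsilon$.

**Corollary 1.** *For $x_n,x\in\mathcal X$, the following are equivalent: (i) $x_n\to x$; (ii) $h(x_n)\to h(x)$ for every scalar network $h$; (iii) $\rho(x_n,x)\to0$.*

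In particular, the $\rho$-balls about a point form a neighborhood base, and $\mathcal X$ has finite covering numbers by Theorem 1. The proofs for this section are in Appendix B.

## 5 Applications

**Universal Approximation.** Part (b) of the next theorem contains RJL's Theorems 6 and 7.

**Theorem 4 (Universal Approximation).**

*(a) Let $S\subseteq\mathcal X$ be nonempty. A function $F:S\to\mathbb R^m$ is a uniform limit on $S$ of $L$-layer networks if and only if it is uniformly continuous for $\rho$.*

*(b) The $L$-layer networks with values in $\mathbb R^m$ are uniformly dense in $C(\mathcal X,\mathbb R^m)$.*

The approximant is the network of Theorem 3 followed by McShane's formula. Taking $S$ to be the finite attributed graphs gives universality for graphs, with no need to show that they are dense in $\mathcal{WL}$.

**Generalization.** Give $\mathcal Z=\mathcal X\times\{0,1\}^J$ the distance $\rho(x,x')+\|y-y'\|$. It has finite covering numbers. By Theorem 2, a Lipschitz loss of a network output and a label is a bounded Lipschitz function on $\mathcal Z$, with constants independent of the widths. The usual covering argument (Xu and Mannor, 2012; Levie, 2023) then gives the bound of RJL's Theorem 8.

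**Corollary 2.** *Suppose that $\kappa\ge3$ balls of radius $\varepsilon$ cover $\mathcal Z$. Let $\hat\tau$ be the empirical measure of $N\ge\kappa^2\log\kappa/\varepsilon^2$ independent samples from a Borel probability measure $\tau$ on $\mathcal Z$, and let $0<q<1$. With probability at least $1-q$, every $C$-Lipschitz $g:\mathcal Z\to[-B,B]$ satisfies*
$$\Big|\int g\,d\tau-\int g\,d\hat\tau\Big|\le\varepsilon\Big(2C+\frac B{\sqrt2}\big(1+\sqrt{\log(2/q)}\big)\Big).$$

Both results are proved in Appendix C.

## 6 Discussion

The regularity lemma can be avoided because an MPNN only integrates a graphon against continuous functions of IDMs. These functions live on one fixed compact space, so weak\* convergence of edge measures retains everything the network sees. The argument makes no claim about compactness in the finer cut distance.

The separating network is explicit but very wide, since each histogram may need exponentially many bins in the previous width. We have not revisited RJL's algorithm for computing the distance or their density theorem for finite graphs. Neither is needed for the results above.

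## References

- D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- O. Amran, T. Gilat and R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
- V. I. Bogachev. *Measure Theory*. Springer, 2007.
- J. Böker, R. Levie, N. Huang, S. Villar and C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- S. Chen, S. Lim, F. Mémoli, Z. Wan and Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. *ICML*, 2022.
- C.-Y. Chuang and S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.
- G. de Bie, G. Peyré and M. Cuturi. Stochastic deep networks. *ICML*, 2019.
- G. A. D'Inverno, M. Bianchini, M. L. Sampoli and F. Scarselli. On the approximation capability of GNNs in node classification/regression tasks. arXiv:2106.08992, 2021.
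- J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.
- R. Hong, H. Ghoukasian and A. Kratsios. A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$. arXiv:2609.03129, 2026.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.
- E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- O. Pele and M. Werman. A linear time histogram metric for improved SIFT matching. *ECCV*, 2008.
- L. Rauchwerger, S. Jegelka and R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464, 2024.
- Y. Sverdlov, Y. Davidson, N. Dym and T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, 2024.
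- J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
- S. Yao, E. Levin and M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.

## Appendix A. Basic Properties and Compactness

### A.1 Proof of Lemma 1

The properties hold for $d_0$ and pass to sums on product spaces. It therefore suffices to transfer them from a cost $c$ to $\mathbf{OT}_c$. Boundedness, symmetry and $\mathbf{OT}_c(\mu,\mu)=0$ are clear.

Let $(\mu_n,\nu_n)\to(\mu,\nu)$, and choose couplings $\pi_n$ within $1/n$ of optimal. Pass to a subsequence that attains $\liminf\mathbf{OT}_c(\mu_n,\nu_n)$ and on which $\pi_n\to\pi$. By (F1), $\pi$ couples $\mu$ and $\nu$. By (F2),
$$\int c\,d\pi+\big||\mu|-|\nu|\big|\le\liminf\mathbf{OT}_c(\mu_n,\nu_n).$$
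This proves lower semicontinuity. If $\mathbf{OT}_c(\mu,\nu)=0$, the same inequality for a constant sequence gives $|\mu|=|\nu|$ and a coupling concentrated on the diagonal. Hence $\mu=\nu$. ∎

### A.2 Proof of Theorem 1

Let $p_t:\mathcal H^L\to\mathcal H^t$ and $m_t:\mathcal H^L\to\mathscr M(\mathcal H^t)$ be the coordinate projections, so that $p_{t+1}=(p_t,m_t)$ for $t<L$. Let $(W_n,f_n)$ be graphon-signals with IDM maps $\gamma^n_t$ and DIDMs $\Gamma_n\to\Gamma$. We construct a graphon-signal with DIDM $\Gamma$.

The edge measures
$$E_n=(\gamma^n_L\times\gamma^n_L)_*\big(W_n\,(\lambda\otimes\lambda)\big)$$
are symmetric and satisfy $E_n\le\Gamma_n\otimes\Gamma_n$. By (F1) and (F2), a subsequence converges to a symmetric measure $E\le\Gamma\otimes\Gamma$. By Radon–Nikodym, $E=U\,(\Gamma\otimes\Gamma)$ for a Borel function $0\le U\le1$. Averaging $U$ with its transpose makes it symmetric.

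For $t<L$, $a\in C(\mathcal H^L)$ and $b\in C(\mathcal H^t)$, we have
$$\int a(\alpha)\Big(\int b\,dm_t(\alpha)\Big)d\Gamma_n(\alpha)=\int a(\alpha)\,b(p_t\beta)\,dE_n(\alpha,\beta),$$
because both sides equal $\iint a(\gamma^n_L(x))\,W_n(x,y)\,b(\gamma^n_t(y))\,dy\,dx$. Both integrands in the display are continuous, so the identity also holds for $\Gamma$ and $E$. Since $a$ is arbitrary,
$$\int b\,dm_t(\alpha)=\int U(\alpha,\beta)\,b(p_t\beta)\,d\Gamma(\beta)\qquad\text{for }\Gamma\text{-a.e. }\alpha .$$
Letting $b$ range over a countable dense set gives
$$m_t(\alpha)=(p_t)_*\big(U(\alpha,\cdot)\Gamma\big)\qquad\text{for }\Gamma\text{-a.e. }\alpha.\tag{1}$$

By (F3), choose $g$ with $g_*\lambda=\Gamma$. Define a graphon-signal by
$$W(x,y)=U(g(x),g(y)),\qquad f=p_0\circ g .$$
We claim that its IDM maps satisfy $\gamma_t=p_t\circ g$ almost everywhere. This holds for $t=0$. If it holds for some $t<L$, then (1) gives, for almost every $x$,
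$$(\gamma_t)_*\big(W(x,\cdot)\lambda\big)=(p_t)_*\big(U(g(x),\cdot)\Gamma\big)=m_t(g(x)),$$
which proves it for $t+1$. Thus $\gamma_L=g$ almost everywhere, and $\Gamma_{(W,f)}=\Gamma$.

The image of $\mathcal{WL}$ is therefore closed in the compact space $\mathscr P(\mathcal H^L)$. Since $\mathcal{WL}$ carries the pulled-back topology, it is compact. ∎

## Appendix B. Lipschitz Continuity and Separation

### B.1 Proof of Theorem 2

Suppose that $h_t$ is bounded by $B_t$ and is $B_t$-Lipschitz for $d_t$. This holds for $t=0$ with $B_0=A(1+r)$. Any coupling $\pi$ of $\mu$ and $\nu$ leaves mass $\big||\mu|-|\nu|\big|$ unmatched, so
$$\Big\|\int h_t\,d\mu-\int h_t\,d\nu\Big\|\le\int\|h_t(\alpha)-h_t(\beta)\|\,d\pi+B_t\big||\mu|-|\nu|\big|.$$
Taking the infimum over $\pi$ bounds the left side by $B_t\mathbf{OT}_{d_t}(\mu,\nu)$. Hence $h_{t+1}$ is $AB_t$-Lipschitz and is bounded by $B_{t+1}:=A(1+2B_t)$, which continues the induction. The same estimate at $t=L$ handles the readout, and $B=\max(B_L,B_{L+1})$ works. ∎

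### B.2 Proof of Lemma 2

Cover $h(K)$ by balls of radius $\eta/4$ with centers $z_1,\dots,z_n$, and set
$$w_i(z)=\big(\eta/2-\|z-z_i\|\big)_+,\qquad v_i=\frac{w_i}{\max\big(\eta/4,\sum_jw_j\big)} .$$
The $v_i$ are nonnegative and Lipschitz, sum to $1$ on $h(K)$, and have supports of diameter at most $\eta$.

Split $\mu$ and $\nu$ into the pieces $\mu_i=(v_i\circ h)\mu$ and $\nu_i=(v_i\circ h)\nu$. Call their masses $a_i$ and $b_i$, and put $s=\sum_i|a_i-b_i|$. First match within each bin, using
$$\pi_0=\sum_i\mu_i\boxtimes\nu_i .$$
This measure has mass $\sum_i\min(a_i,b_i)\le1$ and marginals at most $\mu$ and $\nu$. It is concentrated on pairs with $\|h(x)-h(y)\|\le\eta$, where $c\le2\eta$.

Subtract its marginals from $\mu$ and $\nu$, leaving $\mu'$ and $\nu'$. Then $|\mu'|=\sum_i(a_i-b_i)_+\le s$, and $\pi_0+\mu'\boxtimes\nu'$ is a coupling of $\mu$ and $\nu$. Since also $\big||\mu|-|\nu|\big|\le s$,
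$$\mathbf{OT}_c(\mu,\nu)\le2\eta+Ds+s\le2\eta+(D+1)\sqrt n\,\|a-b\| .$$
Take $u=(D+1)\sqrt n\,(v_1,\dots,v_n)$. ∎

### B.3 Proof of Theorem 3

On $\mathcal H^0$, take the identity. Suppose that a $t$-layer network $h$ on $\mathcal H^t$ satisfies the inequality with error $\eta$, and let $u$ be given by Lemma 2 for $c=d_t$. Define
$$h'(\alpha,\mu)=\sqrt2\,\Big(h(\alpha),\ \int u\circ h\,d\mu\Big).$$
This is a $(t+1)$-layer network: $(h,u\circ h)$ is a $t$-layer network, and the next update only selects and scales coordinates. Adding the bounds for $d_t$ and $\mathbf{OT}_{d_t}$ shows that $h'$ satisfies the inequality on $\mathcal H^{t+1}$ with error $3\eta$. Starting from $\eta=3^{-L}\varepsilon$ proves the theorem on $\mathcal H^L$.

On $\mathscr P(\mathcal H^L)$, take $h$ on $\mathcal H^L$ with error $\varepsilon/2$, and use the network $\nu\mapsto\int u\circ h\,d\nu$ supplied by Lemma 2. The same MPNN works on $\mathcal{WL}$. ∎

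### B.4 Proof of Corollary 1

Continuity of networks gives (i)⇒(ii). Applying (ii) to the coordinates of the network in Theorem 3 gives $\limsup\rho(x_n,x)\le\varepsilon$ for every $\varepsilon>0$, which is (iii).

Assume (iii). By Lemma 1, every subsequential limit $y$ has $\rho(y,x)=0$, so it equals $x$ or, in $\mathcal{WL}$, has the same DIDM. Compactness now gives (i). ∎

## Appendix C. Universality and Generalization

### C.1 Proof of Theorem 4

(a) Networks are Lipschitz by Theorem 2, so their uniform limits are uniformly continuous.

Conversely, let $F$ be uniformly continuous and let $\varepsilon>0$. Choose $\eta>0$ such that $\rho(x,y)\le2\eta$ implies $\|F(x)-F(y)\|\le\varepsilon$. Take $h$ from Theorem 3 with error $\eta$. Then, on $S$,
$$\|h(x)-h(y)\|\le\eta\quad\Longrightarrow\quad\|F(x)-F(y)\|\le\varepsilon .$$
The bounded set $h(S)$ is a finite union of sets of diameter at most $\eta$, so $F$ is bounded. Put $M=\operatorname{diam}F(S)/\eta$. Whether or not $\|h(x)-h(y)\|$ exceeds $\eta$, we have
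$$\|F(x)-F(y)\|\le\varepsilon+M\|h(x)-h(y)\|.\tag{2}$$
For each coordinate $j$, define the $M$-Lipschitz function
$$\psi_j(z)=\inf_{y\in S}\big(F_j(y)+M\|z-h(y)\|\big).$$
Choosing $y=x$ gives $\psi_j(h(x))\le F_j(x)$, and (2) gives $\psi_j(h(x))\ge F_j(x)-\varepsilon$. Thus the network $\psi\circ h$ is within $\varepsilon\sqrt m$ of $F$ on $S$.

(b) By (a), it suffices to check that a continuous $F$ on $\mathcal X$ is uniformly continuous for $\rho$. Suppose that $\rho(x_n,y_n)\to0$ while $\|F(x_n)-F(y_n)\|\ge\varepsilon>0$. By Theorem 1 we may assume that $x_n\to x$ and $y_n\to y$. Lemma 1 gives $\rho(x,y)=0$, so $x$ and $y$ coincide or have the same DIDM. In either case $F(x)=F(y)$, a contradiction. ∎

### C.2 Proof of Corollary 2

The balls are Borel by Lemma 1. Partition $\mathcal Z$ into Borel sets $Z_1,\dots,Z_\kappa$, with $Z_j$ inside the $j$-th ball. Hoeffding's inequality states that $|\tau(Z_j)-\hat\tau(Z_j)|>s$ has probability at most $2e^{-2Ns^2}$. So, with probability at least $1-q$, all $\kappa$ differences are at most $s=\sqrt{\log(2\kappa/q)/(2N)}$.

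On $Z_j$, the function $g$ is within $C\varepsilon$ of its value at the center of the ball. Hence, on this event,
$$\Big|\int g\,d\tau-\int g\,d\hat\tau\Big|\le2C\varepsilon+B\kappa s\le2C\varepsilon+\frac{B\varepsilon}{\sqrt2}\sqrt{1+\frac{\log(2/q)}{\log\kappa}} .$$
Since $\log\kappa\ge1$, the claim follows. ∎
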